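# How Much Can Memory Hurt in Multi-Objective Sequential Prediction?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a stationary and ergodic process is predicted under one loss function, the optimal loss cannot increase as the predictor's memory grows. Under conditional constraints on further losses, as in the framework of Uziel and El-Yaniv, it can. In this paper, we ask how large the total increase over the first $N$ memory lengths can be. With one constraint, the worst case is of order $\sqrt N$. With two constraints it is a strictly larger power of $N$, and with $m$ constraints the exponent lies between $1-12/\sqrt m$ and $1-1/(m+1)$. We also prove a sharp upcrossing inequality that does not depend on $m$. If the constraint losses have Euclidean norm at most $B$ and the Lagrange multipliers lie in a ball of radius $R$, then the largest possible number of upcrossings of an interval of length $\epsilon$ is $\Theta(e^{\pi BR/\epsilon})$ as $\epsilon\to0$.

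## 1 Introduction

In sequential prediction with a single objective, a longer memory never hurts. The best expected loss based on the last $k$ observations decreases with $k$, and its limit is the best long-run loss of any strategy [2]. Many applications, however, require minimizing one loss while keeping others below given thresholds.

Uziel and El-Yaniv [14] studied this problem for stationary and ergodic processes. Their benchmark $\mathcal V^*$ is the optimal expected loss when the constraint must hold conditionally on the infinite past. Their experts with memory $k$ approximate the analogous value $\mathcal V_k$, in which one conditions on the last $k$ observations. They show that $\mathcal V_k\to\mathcal V^*$ by enclosing $\mathcal V_k$ between an increasing and a decreasing sequence. We ask what $\mathcal V_k$ can do between these two sequences. An additional observation informs the player, but it also forces the constraint to hold in finer contexts. Since an implementation uses only finitely many memory lengths, it is natural to ask how often, and by how much, the second effect can win.

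That information can hurt under constraints is known as Blau's dilemma [6, 12]. Lehrer and Rosenberg [11] showed that on a finite state space, the value of a zero-sum game can depend arbitrarily on the public information. Gensbittel, Pęski and Renault [8] showed that under growing private information, values need not converge uniformly over bounded games. These results do not quantify the fluctuations of a bounded problem with a given number of constraints. For a finite observation space $\mathcal X$, Neyman's bound on the variation of martingales of probabilities [13] implies that the total increase over $N$ steps is $O(\sqrt{N\log|\mathcal X|})$. It gives no bound for the real-valued observations of [14]. We know of no earlier bound that is uniform over observation spaces.

In this work, we study the largest total increase $H_m(N)$ with $m$ constraints, bounded losses and a strictly safe prediction. We prove that
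$$H_1(N)=\Theta(\sqrt N),\qquad H_2(N)=\Omega(N^{1/2+\delta})\ \text{ for some }\delta>0,$$
and that, for each fixed $m$,
$$\Omega\big(N^{1-12/\sqrt m}\big)\le H_m(N)\le 26\,N^{1-1/(m+1)}.$$
Thus the number of objectives changes the exponent. We also determine, up to a constant factor, the maximal number of upcrossings when the constraints are bounded in Euclidean norm and their number is unrestricted.

Several of our tools are borrowed. The use of Hilbert's inequality is modeled on the study of triangular truncation [10]. The matching example uses Bennett's square root of the triangular all-ones matrix [4], also used in private counting [7]. The other examples use the binary-counter bookkeeping of [5], and orthogonal steps of the kind found in lower bounds for online convex optimization [1].

**Outline.** In Section 2, we define the memory profile and its total harm. In Section 3, we prove the upper bounds. In Section 4, we give a general construction and derive the lower bounds from it.

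## 2 Problem Formulation

An *instance* consists of:

- a compact observation space $\mathcal X$ and a compact convex prediction space $\mathcal Y$, both in Euclidean spaces;
- a stationary and ergodic process $(X_i)_{-\infty}^{\infty}$ with values in $\mathcal X$;
- a main loss $u$ and constraint losses $c=(c_1,\dots,c_m)$, all continuous on $\mathcal Y\times\mathcal X$ and convex in their first argument.

We subtract the thresholds from the constraint losses, so every threshold is $0$. Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector. Let $\mathcal F_k=\sigma(X_{-k},\dots,X_{-1})$, with $\mathcal F_0$ trivial. We write $\mathbb E_k$ for expectation under a regular conditional distribution given $\mathcal F_k$.

**Definition 1 (Memory profile).** Assuming that the constraints are almost surely feasible, let
$$\phi_k=\min\{\mathbb E_k u(y,X_0):\ y\in\mathcal Y,\ \mathbb E_k c(y,X_0)\le0\},\qquad \mathcal V_k=\mathbb E\phi_k .$$
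The sequence $(\mathcal V_k)_{k\ge0}$ is the *memory profile* of the instance.

By the measurable maximum theorem [3, Theorem 18.19], there is an $\mathcal F_k$-measurable minimizer $y_k$. For $\lambda\ge0$, put
$$l(y,\lambda,x)=u(y,x)+\langle\lambda,c(y,x)\rangle,\qquad g_k(\lambda)=\min_{y\in\mathcal Y}\mathbb E_k\,l(y,\lambda,X_0).$$
Weak duality gives $g_k(\lambda)\le\phi_k$. A *multiplier* is an $\mathcal F_k$-measurable $\lambda_k\ge0$ with $g_k(\lambda_k)=\phi_k$.

**Definition 2 (Total harm).** An instance is *normalized* if $|u|\le1$, $\|c\|_\infty\le1$, and some prediction $y^\circ$ satisfies $c(y^\circ,x)=-\mathbf 1$ for all $x$. We define
$$H_m(N)=\sup\ \sum_{k=0}^{N-1}(\mathcal V_{k+1}-\mathcal V_k)_+ ,$$
where the supremum is over normalized instances with $m$ constraints.

A normalized instance satisfies Slater's condition, so it has multipliers. They obey $\|\lambda_k\|_1\le2$, because $-1\le g_k(\lambda_k)\le1-\|\lambda_k\|_1$.

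**Example.** Let $W_i$ be independent fair bits, $X_i=(W_i,W_{i+1})$, and $\mathcal Y=[0,1]$. Take
$$u(y,X_i)=1-y,\qquad c(y,X_i)=yW_i-\tfrac12.$$
Without memory, $y=1$ is feasible, so $\mathcal V_0=0$. One observation reveals $W_0$, and when $W_0=1$ the constraint forces $y\le\frac12$. Hence $\mathcal V_k=\mathcal V^*=\frac14$ for all $k\ge1$.

In this example, the constant strategy $y=1$ meets the constraint in long-run average and has loss $0<\mathcal V^*$. Thus $\mathcal V^*$ is not a lower bound for all such strategies, contrary to Theorem 1 of [14]. The proof given there treats the multiplier as a constant, although it depends on the past. Our results concern the conditional values $\mathcal V_k$ and do not use that theorem.

## 3 Fluctuations of $\mathcal V_k$

In this section, we prove two upper bounds. We first state a classical inequality and prove two lemmas, one for the falls of the profile and one for its rises.

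**Lemma 1 (Hilbert's inequality, [9, Chapter IX]).** For nonnegative sequences $(x_p)_{p\ge0}$ and $(z_q)_{q\ge0}$,
$$\sum_{p,q\ge0}\frac{x_pz_q}{p+q+1}\le\pi\Big(\sum_p x_p^2\Big)^{1/2}\Big(\sum_q z_q^2\Big)^{1/2}.$$

**Lemma 2 (Falls).** Suppose that $|u|\le1$, $\|c\|_\infty\le1$, and there are multipliers in $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le L\}$, where $L>0$. Let $K=1+L$, let $\mu$ be the uniform distribution on $\Lambda$, and put $\Psi_k=\mathbb E\int g_k\,d\mu$. Then for $s\le t$,
$$(\mathcal V_s-\mathcal V_t)_+^{m+1}\le2(8K)^m(\Psi_s-\Psi_t).$$

*Proof.* For every $y$, the tower property gives $\mathbb E_sg_t(\lambda)\le\mathbb E_s\,l(y,\lambda,X_0)$. Hence
$$D(\lambda):=g_s(\lambda)-\mathbb E_sg_t(\lambda)\ge0 .$$
Both terms are $1$-Lipschitz in the $\ell_1$ norm, so $D$ is $2$-Lipschitz. Let $\delta=(\phi_s-\mathbb E_s\phi_t)_+\le2$. Since $g_s(\lambda_s)=\phi_s$ and $g_t\le\phi_t$, we have $D(\lambda_s)\ge\delta$.

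Put $\theta=\delta/(8K)\le1$. The set $(1-\theta)\lambda_s+\theta\Lambda$ lies in $\Lambda$ and has $\mu$-measure $\theta^m$. Its points are within $\ell_1$-distance $2L\theta\le\delta/4$ of $\lambda_s$, so $D\ge\delta/2$ on this set. Therefore,
$$\int D\,d\mu\ge\frac{\delta^{m+1}}{2(8K)^m}.$$
We take expectations and use Jensen's inequality together with $\mathbb E\delta\ge(\mathcal V_s-\mathcal V_t)_+$. ∎

**Lemma 3 (Rises).** If $s<t$ and $\lambda_t$ is a bounded multiplier, then
$$\mathcal V_t-\mathcal V_s\le\mathbb E\big\langle c(y_s,X_0),\ \lambda_t-\mathbb E_s\lambda_t\big\rangle .$$

*Proof.* As $y_s$ is $\mathcal F_t$-measurable, $\phi_t=g_t(\lambda_t)\le\mathbb E_t\,l(y_s,\lambda_t,X_0)$. Thus
$$\mathcal V_t\le\mathcal V_s+\mathbb E\langle c(y_s,X_0),\lambda_t\rangle.$$
Moreover, $\mathbb E\langle c(y_s,X_0),\mathbb E_s\lambda_t\rangle\le0$, because $\mathbb E_sc(y_s,X_0)\le0$ and $\lambda_t\ge0$. ∎

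**Theorem 1 (A fixed number of constraints).** Under the assumptions of Lemma 2, any $k_0\le k_1\le\dots\le k_N$ satisfy
$$\sum_{i<N}(\mathcal V_{k_i}-\mathcal V_{k_{i+1}})_+^{m+1}\le\tfrac12(8K)^{m+1}\tag{1}$$
and
$$\sum_{i<N}(\mathcal V_{k_{i+1}}-\mathcal V_{k_i})_+\le2+8K\,N^{m/(m+1)}.$$
In particular, $H_m(N)\le26\,N^{m/(m+1)}$.

*Proof.* Since $|\Psi_k|\le K$, summing Lemma 2 gives (1). By Hölder's inequality, the sum of the falls is at most $8KN^{m/(m+1)}$. The sum of the rises minus the sum of the falls is $\mathcal V_{k_N}-\mathcal V_{k_0}\le2$. For a normalized instance we may take $K=3$. ∎

The profile makes $n$ *upcrossings* of $[a,a+\epsilon]$ if there are $s_1<t_1<\dots<s_n<t_n$ with $\mathcal V_{s_i}\le a$ and $\mathcal V_{t_i}\ge a+\epsilon$. The next bound depends neither on $m$ nor on the size of $u$.

**Theorem 2 (Upcrossings).** Suppose that $\|c\|_2\le B$ and that there are multipliers $\lambda_k$ lying in a fixed Euclidean ball of radius $R$. Then the profile makes at most $e^{1+\pi BR/\epsilon}$ upcrossings of any interval of length $\epsilon$.

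*Proof.* Consider $n\ge1$ upcrossings and set $s_{n+1}=t_n$. The operators $P_r=\mathbb E_{s_{r+1}}-\mathbb E_{s_r}$, $1\le r\le n$, are mutually orthogonal projections on the space of square-integrable random vectors. Write
$$x_{r,i}=\|P_r\,c(y_{s_i},X_0)\|_{L^2},\qquad z_{r,j}=\|P_r\lambda_{t_j}\|_{L^2}.$$
Each $P_r$ annihilates constants, so Bessel's inequality gives $\sum_rx_{r,i}^2\le B^2$ and $\sum_rz_{r,j}^2\le R^2$.

For $i\le j$ we have $\lambda_{t_j}-\mathbb E_{s_i}\lambda_{t_j}=\sum_{r=i}^jP_r\lambda_{t_j}$. By Lemma 3,
$$\epsilon\le\mathcal V_{t_j}-\mathcal V_{s_i}\le\sum_{r=i}^jx_{r,i}z_{r,j}.$$
We divide by $j-i+1$ and sum over all pairs. Lemma 1, applied for each $r$, and the Cauchy–Schwarz inequality give
$$\begin{aligned}
\epsilon\sum_{i\le j}\frac1{j-i+1}&\le\sum_r\ \sum_{i\le r\le j}\frac{x_{r,i}z_{r,j}}{(r-i)+(j-r)+1}\\
&\le\pi\sum_r\Big(\sum_ix_{r,i}^2\Big)^{1/2}\Big(\sum_jz_{r,j}^2\Big)^{1/2}\le\pi nBR .
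\end{aligned}$$
The sum on the left equals $\sum_{j\le n}(1+\frac12+\dots+\frac1j)\ge\ln n!\ge n(\ln n-1)$. Hence $\ln n\le1+\pi BR/\epsilon$. ∎

## 4 Processes on Which Memory Hurts

All our examples follow one pattern. At each odd memory length, the player discovers an *offer*: a feasible prediction with negative expected loss. The next observation changes the multiplier so that no feasible mixture of the offers found so far is profitable. The difficulty is to keep every old offer unprofitable while all quantities stay bounded.

**Definition 3 (Offer scheme).** Let $\xi_1,\dots,\xi_n$ be independent and finite-valued, and let $\mathcal G_t=\sigma(\xi_1,\dots,\xi_t)$. An *offer scheme* consists of $\mathcal G_t$-measurable vectors $Z_t\in\mathbb R^m$, $0\le t\le n$, and $\mathcal G_n$-measurable pairs $(a_s,b_s)\in\mathbb R\times\mathbb R^m$, $1\le s\le n$, such that
$$\mathbb E[b_s\mid\mathcal G_{s-1}]=0,\qquad \epsilon_s:=-\mathbb E[a_s\mid\mathcal G_{s-1}]\ge0,\tag{2}$$
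$$\mathbb E[a_s+\langle b_s,Z_t\rangle\mid\mathcal G_t]\ge0\qquad(s\le t\le n).\tag{3}$$
We denote by $\alpha,\beta,\rho$ positive constants bounding all $|a_s|$, $\|b_s\|_\infty$ and $\|Z_t\|_\infty$, respectively.

> **Construction 1: From an offer scheme to an instance**
>
> **Input:** An offer scheme and a margin $\gamma>0$.
>
> **Process.** Let $\eta_1,\dots,\eta_n$ be fair bits, independent of each other and of the $\xi$'s. Let $W_i=(W_i^1,\dots,W_i^{2n})$, $i\in\mathbb Z$, be independent copies of $(\eta_1,\xi_1,\dots,\eta_n,\xi_n)$. Set
> $$X_i=(W_i,\ W_{i+1}^1,\ W_{i+2}^2,\ \dots,\ W_{i+2n}^{2n}).$$
>
> **Losses.** $\mathcal Y$ is the simplex on the following $2n+2$ vertices. The losses are linear in $y$, and at time $i$ they are evaluated on the block $W_i$.
>
> - *Idle:* $u=0$ and $c=0$.
> - *Safe:* $u=2m\rho\gamma$ and $c=-\gamma\mathbf 1$.
> - *Offer* $(s,e)$, for $1\le s\le n$ and $e\in\{0,1\}$: $\ u=a_s-\rho\langle\mathbf 1,b_s\rangle+2\alpha\,\mathbb 1\{e\ne\eta_s\}$ and $c=b_s$.

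The process is finite-valued. It is a sliding-block function of an i.i.d. sequence, so it is stationary and ergodic.

**Lemma 4 (Realization).** The instance of Construction 1 has $\mathcal V_{2s-1}=-\mathbb E\epsilon_s$ for $1\le s\le n$, and $\mathcal V_k=0$ for all other $k$. It has multipliers $\lambda_k=\rho\mathbf 1+Z_t$, where $t=\min(\lfloor k/2\rfloor,n)$.

If $\gamma=\beta$, then dividing $c$ by $\beta$ and $u$ by $U=3\alpha+2m\beta\rho$ gives a normalized instance with profile $(\mathcal V_k/U)$. Consequently,
$$H_m(2n)\ge\frac1U\sum_{s=1}^n\mathbb E\epsilon_s.\tag{4}$$

*Proof.* Identify $W_0$ with $(\eta_1,\xi_1,\dots,\eta_n,\xi_n)$. The field $\mathcal F_k$ is generated by the first $\min(k,2n)$ coordinates of $W_0$ and by variables independent of $W_0$. Thus $\lambda_k$ is $\mathcal F_k$-measurable, and its coordinates lie in $[0,2\rho]$.

We compute $\mathbb E_k\,l(y,\lambda_k,X_0)$ at the vertices. It is zero at the idle vertex and nonnegative at the safe one. At $(s,e)$ it equals
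$$\mathbb E[a_s+\langle b_s,Z_t\rangle\mid\mathcal G_t]+2\alpha\,\mathbb P(e\ne\eta_s\mid\mathcal F_k).$$
There are three cases.

- If $k>2s-1$, this is nonnegative by (3).
- If $k<2s-1$, the first term is $-\mathbb E[\epsilon_s\mid\mathcal G_t]\ge-\alpha$ by (2), and the second term is $\alpha$.
- If $k=2s-1$, the expression is at least $-\epsilon_s$.

Hence $g_{2s-1}(\lambda_{2s-1})\ge-\epsilon_s$, and $g_k(\lambda_k)\ge0$ for all other $k$. Feasible predictions attain these bounds. At memory $2s-1$, the vertex $(s,\eta_s)$ is feasible and has conditional main loss $-\epsilon_s$, by (2). At every other memory length we use the idle vertex. Weak duality now identifies $\phi_k$ and shows that $\lambda_k$ is a multiplier.

Finally, $|u|\le U$ and $\|c\|_\infty\le\beta$ when $\gamma=\beta$. Rescaling $c$ does not change feasibility. ∎

We first show that Theorem 1 is sharp for one constraint, the case treated in [14].

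**Theorem 3 (One constraint).** Let $d_1,\dots,d_n\ge0$. A normalized instance with one constraint whose profile begins
$$0,\,-d_1,\,0,\,-d_2,\,\dots,\,0,\,-d_n,\,0$$
exists if $\sum d_s^2\le1/400$, and only if $\sum d_s^2\le288$. Moreover,
$$\tfrac1{20}\sqrt{\lfloor N/2\rfloor}\le H_1(N)\le26\sqrt N .$$

*Proof.* Necessity and the upper bound follow from Theorem 1 with $K=3$.

For sufficiency, let the $\xi_s$ be fair signs. Starting from $Z_0=0$, define
$$p_s=\mathbb P(|Z_{s-1}|\le2),\qquad \epsilon_s=\frac{15d_s}{p_s}\mathbb 1\{|Z_{s-1}|\le2\},\qquad Z_s=Z_{s-1}+\epsilon_s\xi_s .$$
If $p_r\ge3/4$ for all $r<s$, then $\mathbb EZ_{s-1}^2\le400\sum d_r^2\le1$, and Chebyshev's inequality gives $p_s\ge3/4$. By induction, $\epsilon_s\le20d_s\le1$ for all $s$. So $Z$ is a martingale bounded by $3$.

Put $b_s=\xi_s$ and $a_s=-\xi_sZ_n$. Then (2) holds with the above $\epsilon_s$, and (3) holds with equality. We may take $\alpha=\rho=3$ and $\beta=1$, so $U=15$. Since $\mathbb E\epsilon_s=15d_s$, Lemma 4 gives the required profile. Choosing $n=\lfloor N/2\rfloor$ and $d_s=1/(20\sqrt n)$ gives the lower bound on $H_1(N)$. ∎

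Next, we show that Theorem 2 is sharp up to a constant factor.

**Theorem 4 (Optimality of $\pi$).** Let $B,R,\epsilon>0$ be such that $n=\lfloor e^{\pi BR/\epsilon-\pi-1}\rfloor\ge1$. There is a strictly feasible instance satisfying the assumptions of Theorem 2 whose profile makes $n$ upcrossings of $[-\epsilon,0]$.

*Proof.* Let $f_j=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-z)^{-1/2}$. Then $\sum_{i=0}^jf_if_{j-i}=1$ for all $j$. Wallis's inequality gives $f_j^2\le1/(\pi j)$ for $j\ge1$, so
$$S:=\sum_{j<n}f_j^2\le1+\frac{1+\ln n}{\pi}\le\frac{BR}{\epsilon}.$$
Take $m=n$, fair signs $\xi_r$, and the standard basis $e_1,\dots,e_n$. Define
$$Z_t=\frac R{\sqrt S}\sum_{r=1}^tf_{t-r}\,\xi_re_r,\qquad b_s=\frac B{\sqrt S}\sum_{r=s}^nf_{r-s}\,\xi_re_r,\qquad a_s=-\epsilon .$$
Then (2) holds, $\|Z_t\|_2\le R$, and $\|b_s\|_2\le B$. For $s\le t$ we have $\langle b_s,Z_t\rangle=BR/S\ge\epsilon$, which gives (3).

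Apply Lemma 4 with $\gamma=B/\sqrt n$ and without rescaling. Then $\|c\|_2\le B$, the multipliers lie in the ball of radius $R$ around $\rho\mathbf 1$, and the profile rises $n$ times from $-\epsilon$ to $0$. ∎

That example uses a new constraint for every upcrossing. We now reuse a fixed set of constraints.

**Theorem 5 (Many constraints).** For $m\ge32$ and $N\ge2$,
$$H_m(N)\ge\frac{N^{1-12/\sqrt m}}{6m^2}.$$

*Proof.* Put $\ell=\lfloor m/2\rfloor$, $w=\sqrt\ell/2\ge2$ and $q=w/(w-1)$, so that $\sum_{i\le j}q^i\le wq^j$. Let $n=2^J-1$, with $J$ maximal subject to $2n\le N$. Then $n\ge N/6$ and $2^J\le N$.

For $r\ge1$, let $2^{\nu(r)}$ be the largest power of two dividing $r$, and call $\nu(r)$ the *level* of $r$. Set
$$r^-=r-2^{\nu(r)},\qquad I_r=\{r^-+1,\dots,r\}.$$
The *chain* of $t$ consists of the positive terms of $t,t^-,(t^-)^-,\dots$. Levels strictly increase along the chain, and the corresponding intervals $I_r$ partition $\{1,\dots,t\}$. The intervals containing a given $s$ are nested and have distinct levels.

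*The scheme.* Let the $\xi_r$ be uniform on $\{1,\dots,\ell\}$. We assign a coordinate $i(r)\in\{1,\dots,m\}$ to each $r$ in turn. Exclude the coordinates assigned to the first $\ell$ members of the chain of $r^-$ (all its members, if there are fewer). Let $S_r$ consist of the $\ell$ smallest remaining coordinates, and let $i(r)$ be the $\xi_r$-th element of $S_r$. With $Z_0=0$, define
$$Z_r=Z_{r^-}+q^{\nu(r)}e_{i(r)},\qquad v_r=e_{i(r)}-\frac1\ell\sum_{i\in S_r}e_i,$$
$$b_s=\sum_{r\le n:\ s\in I_r}q^{\nu(r)}v_r,\qquad a_s=-\frac12-\sum_{r\le n:\ s\in I_r}q^{\nu(r)}\langle v_r,Z_{r^-}\rangle .$$
Since $\mathbb E[v_r\mid\mathcal G_{r-1}]=0$, and $s\in I_r$ implies $r\ge s$, condition (2) holds with $\epsilon_s=\frac12$.

*Verification of (3).* Fix $s\le t$. Let $r^*$ be the member of the chain of $t$ with $s\in I_{r^*}$, and put $j=\nu(r^*)$ and $p=(r^*)^-$. If $I_r\supsetneq I_{r^*}$, then $r\ge r^*+2^j>t$, so the terms indexed by $r$ vanish after conditioning on $\mathcal G_t$. Writing $T=\{r:s\in I_r\subseteq I_{r^*}\}$, the left side of (3) is therefore
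$$-\frac12+\sum_{r\in T}q^{\nu(r)}\langle v_r,Z_t-Z_p\rangle-\sum_{r\in T}q^{\nu(r)}\langle v_r,Z_{r^-}-Z_p\rangle.\tag{5}$$

The vector $Z_t-Z_p$ is nonnegative and has $\ell_1$ norm at most $wq^j$. Its coordinate $i(r^*)$ is at least $q^j$. Since $v_r\ge e_{i(r)}-\mathbf 1/\ell$, the first sum in (5) is at least
$$q^{2j}-\frac{(wq^j)^2}{\ell}=\frac34q^{2j}.$$

For $r\in T$, the vector $Z_{r^-}-Z_p$ is the sum of $q^{\nu(r')}e_{i(r')}$ over an initial part of the chain of $r^-$, with levels strictly between $\nu(r)$ and $j$. If $\nu(r)\ge j-\ell$, this part has fewer than $\ell$ members. All their coordinates were excluded from $S_r$, so the inner product with $v_r$ is zero. For the other $r$, the inner product is at most $wq^j$. As $q^{-1}\le e^{-1/w}$, the second sum in (5) is at most
$$w^2q^{2j-\ell}\le\frac\ell4e^{-2\sqrt\ell}q^{2j}\le\frac18q^{2j}.$$
Thus (5) is at least $-\frac12+\frac58q^{2j}>0$.

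*The size of the harm.* We may take $\beta=\rho=wq^J$ and $\alpha=2w^2q^{2J}$, so that $U\le\frac12m^2q^{2J}$. Since $w\ge2$, we have $q\le4^{1/w}$, and therefore $q^{2J}\le N^{8/\sqrt\ell}\le N^{12/\sqrt m}$. The claim follows from (4). ∎

Theorem 5 improves on $\sqrt N$ only for large $m$. Our last result shows that the square-root law already fails for two constraints. We add mean-reverting terms to the random walk of Theorem 3, so that it takes longer to leave a large disk. We compensate for their drift by rotating the offers, which in the plane barely increases their length.

**Theorem 6 (Two constraints).** There is a constant $C>0$ such that $H_2(N)\ge C\,N^{1/2+10^{-6}}$ for all $N\ge2$.

*Proof.* Let $\kappa=10^{-4}$, $J\ge1$ and $n=\lfloor4^J(1+\kappa)^J\rfloor$. Let the $\xi_t$ be uniform on $\{\pm e_1,\pm e_2\}$, and write $|\cdot|$ for the Euclidean norm.

*The multipliers.* We define planar processes $Z^J$ and $Q_1,\dots,Q_J$, all starting at $0$. At time $t$, put
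$$\chi_j=\mathbb 1\{|Q_j(t)|\le2^j\},\qquad\sigma_0=\mathbb 1\{|Z^J_t|\le2^{J+1}\},\qquad\sigma_j=\frac{\sigma_{j-1}}{1+\kappa\chi_j},$$
and update
$$Z^J_{t+1}=Z^J_t+\sigma_J\xi_{t+1},\qquad Q_j(t+1)=(1-4^{-j}\sigma_j^2)\,Q_j(t)+\chi_j\sigma_j\xi_{t+1}.$$
Let $Z^j=Z^J+\kappa\sum_{i>j}Q_i$ and $Z=Z^0$. By induction, $|Q_j|\le2^j+1\le2^{j+1}$ and $|Z^J|\le2^{J+1}+1$. Hence $|Z|\le\rho:=2^{J+2}$. Since $\sigma_{i-1}-\sigma_i=\kappa\chi_i\sigma_i$, we have
$$Z^j_{t+1}-Z^j_t=\sigma_j\xi_{t+1}+d_j(t),\qquad|d_j(t)|\le2\kappa\,2^{-j}\sigma_j^2,\tag{6}$$
where $d_j(t)=-\kappa\sum_{i>j}4^{-i}\sigma_i^2Q_i(t)$ is $\mathcal G_t$-measurable.

Let $A_j=\mathbb E\sum_{t<n}\sigma_j(t)^2$. Considering the cases $\chi_j=0$ and $\chi_j=1$ gives
$$\mathbb E\big[|Q_j(t+1)|^2\mid\mathcal G_t\big]\le|Q_j(t)|^2+(2\chi_j-1)\sigma_j^2 .$$
Taking expectations and summing over $t$, we obtain $\mathbb E\sum_{t<n}2\chi_j\sigma_j^2\ge A_j$. As $\sigma_{j-1}^2\ge(1+2\kappa\chi_j)\sigma_j^2$, it follows that $A_{j-1}\ge(1+\kappa)A_j$. Therefore,
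$$\mathbb E|Z^J_t|^2\le A_J\le n(1+\kappa)^{-J}\le4^J\qquad(t\le n).$$
By Chebyshev's inequality,
$$\mathbb E\sigma_0(t)\ge\tfrac34\qquad(t\le n).\tag{7}$$

*The offers.* Fix $s$, and divide the times $t\ge s$ into stages. Stage $0$ starts at $\tau_0=s$. For $j<J$, stage $j+1$ starts at the first time $\tau_{j+1}$, if there is one, for which
$$\sum_{\tau_j\le t<\tau_{j+1}}\sigma_j(t)^2\ge4^j.$$
Stage $J$ never ends. The stage of time $t$ is $\mathcal G_t$-measurable, and the sum of $\sigma_j^2$ over any stage $j<J$ is at most $2\cdot4^j$.

Put $h_t=68\kappa\,2^{-j}\sigma_j(t)$ in stage $j<J$, and $h_t=0$ in stage $J$. Define a martingale by
$$b(s)=\xi_s,\qquad b(t+1)=b(t)+h_t\,|b(t)|\,\Pi_t\xi_{t+1},$$
where $\Pi_t$ projects orthogonally onto the line perpendicular to $b(t)$. Then
$$|b(t)|^2\le|b(t+1)|^2\le(1+h_t^2)|b(t)|^2.$$
So $|b|$ grows by a factor of at most $e^{(68\kappa)^2}<\sqrt2$ in each stage, and $|b|\le\beta:=e^{(68\kappa)^2J}$.

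For $t$ in stage $j$, let
$$\Delta_t=\mathbb E\big[\langle b(t+1),Z^j_{t+1}\rangle\mid\mathcal G_t\big]-\langle b(t),Z^j_t\rangle .$$
By (6) and $\mathbb E\,\xi_{t+1}\xi_{t+1}^\top=I/2$, we have $\Delta_t=\frac12h_t\sigma_j|b(t)|+\langle b(t),d_j(t)\rangle$. Thus $\Delta_t=0$ in stage $J$, and in stage $j<J$,
$$32\kappa\,2^{-j}\sigma_j^2|b(t)|\le\Delta_t\le36\kappa\,2^{-j}\sigma_j^2|b(t)|.\tag{8}$$

Define a real martingale by $M(s)=\langle b(s),Z_s\rangle$ and, for $t$ in stage $j$,
$$M(t+1)-M(t)=\langle b(t+1),Z^j_{t+1}\rangle-\langle b(t),Z^j_t\rangle-\Delta_t .$$
Telescoping and using $Z^{i-1}-Z^i=\kappa Q_i$, we get, for $t$ in stage $j$,
$$\langle b(t),Z_t\rangle-M(t)=\sum_{r=s}^{t-1}\Delta_r+\kappa\sum_{i=1}^j\Big(\langle b(t),Q_i(t)\rangle-\langle b(\tau_i),Q_i(\tau_i)\rangle\Big).\tag{9}$$

We claim that (9) is nonnegative. For $j=0$, this follows from $\Delta_r\ge0$. For $j\ge1$, the last term has absolute value at most $8\kappa\,2^j|b(t)|$. Stage $j-1$ is complete, and $|b|\ge|b(t)|/2$ throughout it. By (8), this stage alone contributes at least
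$$32\kappa\,2^{-(j-1)}4^{j-1}\,\frac{|b(t)|}2=8\kappa\,2^j|b(t)|$$
to the first sum, which proves the claim.

Set $b_s=b(n)$ and $a_s=-M(n)$. The claim is exactly (3). Condition (2) holds with
$$\epsilon_s=\mathbb E[\langle\xi_s,Z_s\rangle\mid\mathcal G_{s-1}]=\sigma_0(s-1).$$

*The size of the harm.* By (8), $\sum_r\Delta_r\le72\kappa\beta2^J$. Hence (9) gives $|a_s|\le(4+80\kappa)\beta2^J\le\alpha:=5\beta2^J$, and so $U=31\beta2^J$. From (4), (7) and $4^J(1+\kappa)^J\le2n$,
$$H_2(2n)\ge\frac{3n}{124\,\beta\,2^J}\ge\frac{\sqrt n}{60}\exp\Big(J\big[\tfrac12\ln(1+\kappa)-(68\kappa)^2\big]\Big).$$
The quantity in square brackets exceeds $3\cdot10^{-6}$, and $n\le e^{2J}$. Thus $H_2(2n)\ge n^{1/2+10^{-6}}/60$.

Consecutive values of $n$ have bounded ratio, $H_2$ is nondecreasing, and $H_2(2)\ge H_1(2)>0$ by repeating a constraint. The bound therefore extends to all $N\ge2$. ∎

## 5 Concluding Remarks

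In this paper, we quantified how far the optimal constrained loss can be from monotone in the memory length. With one constraint, the worst total harm over $N$ lengths is $\Theta(\sqrt N)$. A second constraint increases the exponent, and the exponent tends to one as the number of constraints grows. Under Euclidean bounds, the maximal number of upcrossings is $\Theta(e^{\pi BR/\epsilon})$.

The upper bounds use only that $(\mathcal F_k)$ is a filtration, so they also apply when memory lengths and quantizers are refined together. They give a uniform quantitative form of the convergence of $\mathcal V_k$. Given any $n$ disjoint ranges of memory lengths, apply Theorem 1 to the locations of the minimum and maximum in each range. It follows that on at least one range, the profile varies by only $O(Kn^{-1/(m+1)})$, whatever the process.

Two questions remain open. First, we have not determined the exact exponent for any fixed $m\ge2$. Its distance from one lies between $1/(m+1)$ and $12/\sqrt m$, and we made no attempt to optimize the constant in Theorem 6. Second, the observation alphabet and the dimension of $\mathcal Y$ in our examples grow with $N$. It would be interesting to know whether a single finite-dimensional instance with one constraint can have infinite total harm.
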